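\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb,times}
\usepackage[margin=1in]{geometry}
\usepackage{xspace,hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\val}{\mathrm{val}}
\newcommand{\splitp}{{\sc Few-Cuts}\xspace}
\newcommand{\lc}{{\sc Label Cover}\xspace}

\title{On Splitting Many Point Sets with Few Hyperplanes\\ in High Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

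\begin{abstract}
  In \splitp we are given point sets $P_1,\ldots,P_m$ in $\R^d$, with
  rational coordinates written in binary, and integers
  $\mu_1,\ldots,\mu_m$. The goal is to find the fewest hyperplanes such
  that no cell of their arrangement contains more than $\mu_i$ points of
  $P_i$, for any $i$. Submodular covering gives logarithmic approximations
  in time exponential in $d$. Chekuri, Quanrud and Zhang asked for a running
  time that is polynomial in $d$.

  We show that when $d$ is part of the input there is essentially no
  nontrivial approximation, even if every $P_i$ is a pair of points and
  \emph{two} hyperplanes suffice. Finding a solution with $d^C$ hyperplanes
  is NP-hard for every constant $C$. Unless NP $=$ RP, no polynomial-time
  algorithm finds one with $m^{1-\eps}$ hyperplanes for any fixed $\eps>0$,
  whereas $m$ hyperplanes are trivial. Two cannot be replaced by one: if a
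  single hyperplane avoiding the points suffices, a randomized
  polynomial-time algorithm finds $O(\frac1\eps\log 2m)$ hyperplanes that
  leave at most $(1+\eps)\mu_i$ points of $P_i$ in each cell. The reduction
  also shows that, for data generated without noise by two linear functions
  of $d$ variables, it is NP-hard to find an affine function that fits more
  than a $d^{-C}$ fraction of the data exactly.
\end{abstract}

\section{Introduction}
\label{sec:intro}
The Ham-Sandwich theorem bisects any $d$ point sets in $\R^d$ with one
hyperplane. With more sets one needs more hyperplanes, and Har-Peled and
Jones \cite{HJ18} studied the resulting optimization problem, which we call
\splitp. The input consists of sets $P_1,\ldots,P_m\subset\mathbb{Q}^d$, with
$n$ points in total, and integers $\mu_1,\ldots,\mu_m$. A feasible solution is
a collection of hyperplanes that avoid the points, such that every cell of
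their arrangement contains at most $\mu_i$ points of $P_i$ for each $i$. The
number of hyperplanes is to be minimized. In the simplest case each $P_i$ is a
pair and $\mu_i=1$, so that the task is to cross $m$ segments with few
hyperplanes.

\paragraph{Splitting via submodular covering:}
The number of pairs separated by a collection of hyperplanes is a submodular
function of the collection. Har-Peled and Jones used this to obtain an
$O(\log mn)$-approximation in time $O(mn^{d+2})$. Chekuri, Quanrud and Zhang
\cite{CQZ19} derived a bicriteria $O(\log m)$-approximation from their
algorithm for covering several submodular constraints. It competes with the
best solution that halves every set, and it leaves at most a fixed fraction,
smaller than one, of every set in each cell. See \cite{CIQVZ22,BCK25} for
later work on that framework. Both algorithms list about $n^d$ candidate
hyperplanes, and \cite[Section 4.1]{CQZ19} poses the problem of achieving a
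running time polynomial in $n$, $m$ and $d$.

There was some reason for hope. Saket \cite{Saket21} showed that if one
hyperplane separates all of $m$ pairs, then semidefinite programming finds a
hyperplane that separates half of them, in any dimension. Repeating this gives
$O(\log m)$ hyperplanes. He also showed that the constant $1/2$ is optimal,
but this is no obstacle to a logarithmic approximation.

\paragraph{Covering linear equations:}
Crossing a very short vertical segment amounts to satisfying a linear
equation. Maximizing the number of satisfied equations in a rational system
of $m$ equations is NP-hard to approximate within $m^\delta$ for some
$\delta>0$ \cite{AK95,ABSS97}, and it is hard within $m^{1-\eps}$ under
randomized reductions \cite{FR06}. These proofs take combinations of many
equations, which also makes the satisfiable fraction small on the positive
instances. For almost satisfiable systems, Guruswami and Raghavendra
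\cite{GR09} rule out satisfying any constant fraction.

We need the covering version, in which a few vectors must satisfy all the
equations between them. Covering versions of constraint satisfaction problems
were introduced in \cite{GHS02}. For linear equations the problem is known as
minimum partition into feasible subsystems \cite{AM02}, and as noiseless mixed
linear regression. Deciding whether two vectors suffice is NP-hard
\cite{YCS14}. We are not aware of an earlier polynomial gap for instances in
which two vectors suffice.

\subsection{Motivation and contributions}
We answer the question of \cite{CQZ19} in the negative, and we determine the
value of the optimum at which the problem becomes hard. A hyperplane
\emph{crosses} a segment if the endpoints lie strictly on opposite sides. It
\emph{meets} the segment if it contains a point of the closed segment. In all
statements the dimension is part of the input, numbers are written in binary,
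and lists may have repeated entries.

\begin{theorem}
  \label{thm:main}
  For every constant $C$ it is NP-hard to distinguish between the following
  cases, given a list of $m\le d^{O_C(1)}$ segments in $\R^d$.
  \begin{itemize}
  \item There are two hyperplanes such that each segment is crossed by one of
    them.
  \item Every hyperplane meets at most $m/d^C$ of the segments.
  \end{itemize}
\end{theorem}

\begin{corollary}
  \label{cor:main}
  Fix $\eps>0$. Unless NP $=$ RP, no randomized polynomial-time algorithm,
  given $m$ pairs of points that can be split by two hyperplanes, finds with
  probability at least $2/3$ a solution with at most $m^{1-\eps}$
  hyperplanes.
\end{corollary}

One hyperplane per pair is always feasible, so the exponent is optimal. The
bicriteria relaxation of \cite{CQZ19} does not help, because a cell that
contains less than all of a pair contains at most one of its points. It also
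does not help to allow hyperplanes through input points, since
Theorem~\ref{thm:main} bounds the number of segments that are met. On the way
we prove the corresponding statement for equations.

\begin{theorem}
  \label{thm:regression}
  For every constant $C$ it is NP-hard to distinguish between the following
  cases, given a list of points $(a_t,b_t)\in\Z^D\times\Z$.
  \begin{itemize}
  \item There are $\xi^0,\xi^1\in\R^D$ with
    $b_t\in\{\ip{a_t}{\xi^0},\ip{a_t}{\xi^1}\}$ for every $t$.
  \item The graph of every affine function $\R^D\to\R$ contains at most a
    $D^{-C}$ fraction of the points.
  \end{itemize}
\end{theorem}

The situation is different when the optimum is one. The next theorem extends
the logarithmic bound that follows from \cite{Saket21} from pairs to sets of
any size, at the price of a small slack.

\begin{theorem}
  \label{thm:one}
  There is a randomized algorithm that, given $\eps\in(0,1]$ and an instance
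  of \splitp with optimum one, finds with probability at least $2/3$ a
  collection of $O(\frac1\eps\log 2m)$ hyperplanes such that each cell
  contains at most $(1+\eps)\mu_i$ points of $P_i$ for every $i$. Its running
  time is polynomial in the input size and $1/\eps$.
\end{theorem}

The hardness proof has to reduce the fraction of equations that one vector can
satisfy without increasing the number of vectors needed on positive instances.
We do this in two steps.
\begin{itemize}
\item Section~\ref{sec:moments} improves the error of \lc from inverse
  polylogarithmic to inverse polynomial, for real solutions of a linear
  system. A table indexed by many labels at once would be too large. We keep
  a table only for an integer combination of the labels, and tie it to the
  individual labels through moments of low degree.
\item Section~\ref{sec:amplify} makes the error smaller than any fixed inverse
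  power of the dimension. It uses a Boolean function of six variables, due to
  Kushilevitz, from work on the log-rank conjecture \cite{NW95}. The function
  has degree three, but four inputs must be fixed to determine its value.
  Composing it $k$ times raises the dimension to the power $(k+1)3^k$ and the
  error to the power $4^k$. Its two possible values correspond to the two
  hyperplanes.
\end{itemize}

Several ingredients are borrowed. The linear encoding of \lc and the use of
combinations of equations are from \cite{ABSS97}, and signed tables with small
support are central to \cite{DKRS03}. Multiplying equations by monomials and
conditioning on a monomial is standard in lift-and-project methods
\cite{SA90}. Bounding the support of a table by the rank of a matrix of power
sums goes back to Prony's method. As we recall, power sums of tables are also
used, in characteristic two, in a 2026 OpenAI manuscript on the hardness of
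the closest vector problem; no result from it is used here.

\section{Background}
\label{sec:prelim}
We write $[t]=\{1,\ldots,t\}$, and $\log$ is to base two.

\paragraph{Label Cover:}
An instance of size $N$ is a bipartite multigraph $(U,W,E)$ with $|E|\le N$
and no isolated vertices, together with a partial map $\pi_e:[N]\to[N]$ for
each edge $e$. A labeling $\sigma:U\cup W\to[N]$ satisfies $e=(u,w)$ if
$\pi_e(\sigma(u))=\sigma(w)$. The instance is \emph{positive} if some labeling
satisfies all edges. It is \emph{negative} if every labeling satisfies at most
a $(\log N)^{-4}$ fraction of them. The following theorem of Dinur and Steurer
builds on \cite{MR10}, and holds with any constant in place of $4$.

\begin{theorem}[\cite{DS14}]
  \label{thm:lc}
  It is NP-hard to distinguish positive from negative instances of \lc.
\end{theorem}

We always assume that $N$ exceeds a sufficiently large constant, which may
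depend on the other fixed parameters. Smaller instances can be solved by
enumeration.

\paragraph{Small sample spaces:}
Two standard constructions keep the reduction deterministic. The first takes a
power of a constant-degree expander.

\begin{lemma}[\cite{AKS87}, see \cite{HLW06}]
  \label{lem:walk}
  Given a finite set $E$ and $\lambda\in(0,1/2)$, one can construct in time
  polynomial in $|E|$ and $1/\lambda$ a regular multigraph on vertex set $E$,
  of degree $\lambda^{-O(1)}$, with the following property. For every subset
  of $E$ of density at most $\lambda$, the fraction of walks with $\ell$
  vertices that stay inside the subset is at most $(2\lambda)^{\ell-1}$.
\end{lemma}

\begin{lemma}[\cite{NN93}]
  \label{lem:hash}
  Given a finite set $\cZ$, an integer $J$ and $\eta>0$, one can construct in
  time polynomial in $|\cZ|$, $2^J$ and $1/\eta$ a list $\cF$ of functions
  $\cZ\to\{0,1\}$ with the following property. The values of a uniformly
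  random member of $\cF$ at any $J$ distinct arguments are within total
  variation distance $\eta$ of the uniform distribution on $\{0,1\}^J$.
\end{lemma}

\paragraph{Kushilevitz's function:}
Call the following ten subsets of $[6]$ \emph{blocks}:
\[
  125,\ 126,\ 134,\ 136,\ 145,\ 234,\ 235,\ 246,\ 356,\ 456 .
\]
Every element lies in five blocks and every pair lies in two. Following
\cite{NW95}, let
\[
  \kappa(y)=\sum_i y_i-\sum_{i<j}y_iy_j+\sum_{\text{blocks }\{i,j,l\}}y_iy_jy_l .
\]

\begin{lemma}
  \label{lem:kappa}
  The cubic $\kappa$ maps $\{0,1\}^6$ to $\{0,1\}$. If any three inputs are
  fixed to any bits, the resulting function on $\{0,1\}^3$ takes both values.
\end{lemma}
\begin{proof}
  By inclusion-exclusion, every $5$-set contains $10-5=5$ blocks and every
  $4$-set contains $10-10+2=2$. So the value of $\kappa$ depends on the number
  of ones as follows.
  \[
    \begin{array}{c|ccccccc}
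      \text{number of ones} & 0&1&2&3&4&5&6\\ \hline
      \kappa & 0&1&1&0\text{ or }1&0&0&1
    \end{array}
  \]
  If the three fixed inputs include $w$ ones, the total can be any of
  $w,\ldots,w+3$. For $w=0,1,2,3$ the pairs of totals $(0,1)$, $(1,4)$,
  $(2,4)$, $(4,6)$, respectively, give different values.
\end{proof}

\section{A linear system with polynomially small error}
\label{sec:moments}
Let $L=\lceil\log^2N\rceil$. In this section we construct a system $\cE$ of
linear equations with integer coefficients, in a set $\cX$ of variables. It
comes with a set $\cV$ of \emph{views}, a set $\cZ$ of \emph{symbols}, and a
subset $\cX_{v,z}\subseteq\cX$ for every view $v$ and symbol $z$. Given a
solution of $\cE$, we say that $z$ is \emph{active} at $v$ if some variable in
$\cX_{v,z}$ is nonzero.

\begin{theorem}
  \label{thm:base}
  From a \lc instance of size $N$ one can construct such a system in
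  polynomial time, with $|\cX|\ge N$ and $|\cX|,|\cV|,|\cZ|\le N^{c_0}$ for an
  absolute constant $c_0$, so that the following hold.
  \begin{enumerate}
  \item[(i)] If the instance is positive, $\cE$ has an integer solution with
    entries in $[0,N^L]$ in which every view has exactly one active symbol.
  \item[(ii)] If the instance is negative, then in every real solution of
    $\cE$ at most a $2/N$ fraction of the views have fewer than $L$ active
    symbols.
  \end{enumerate}
\end{theorem}

Set $\ell=1+\lceil 2\log N/\log\log N\rceil$ and $\Delta=L^2$. Note that
$(\log N)^{O(\ell)}=N^{O(1)}$, and in particular $\Delta^\ell=N^{O(1)}$. Find a
prime $q$ with $N\Delta^\ell\le q\le 2N\Delta^\ell$, and let
\[
  \cR=\bigl\{(y,\,y^{\Delta},\,y^{\Delta^2},\ldots,y^{\Delta^{\ell-1}})\bmod q
  \;:\;0\le y<q\bigr\}\subseteq\{0,\ldots,q-1\}^\ell .
\]
We regard the $q$ members of $\cR$ as integer vectors.

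\begin{lemma}
  \label{lem:hit}
  A nonzero real polynomial in $\ell$ variables of degree less than $\Delta$
  vanishes on at most a $1/N$ fraction of $\cR$.
\end{lemma}
\begin{proof}
  Let $\cR'$ be its set of zeros in $\cR$. Vanishing on $\cR'$ is a homogeneous
  linear condition on the coefficients, and it is defined over $\Z$. Hence some
  nonzero polynomial $F$ of degree less than $\Delta$, with coprime integer
  coefficients, vanishes on $\cR'$. The reduction of $F$ modulo $q$ is
  nonzero. Substituting $(y,y^\Delta,\ldots,y^{\Delta^{\ell-1}})$ sends
  distinct monomials of $F$ to distinct powers of $y$. The result is a nonzero
  polynomial over $\mathbb{F}_q$ of degree less than $\Delta^\ell$ with at
  least $|\cR'|$ roots. Thus $|\cR'|\le\Delta^\ell\le q/N$.
\end{proof}

\paragraph{The construction:}
Apply Lemma~\ref{lem:walk} to the edge set $E$ with $\lambda=1/\log N$. A view
is a pair $v=(B,r)$, where $B=(e_1,\ldots,e_\ell)$ is a walk and $r\in\cR$. We
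write $u_i$ for the endpoint of $e_i$ in $U$. The symbols are
$\cZ=\{0,1,\ldots,\ell qN\}$. The table below lists the variables and the
values that a labeling $\sigma$ gives them. Brackets denote indicators. The
indices range over $u\in U\cup W$, $a\in[N]$, $i\in[\ell]$, all walks $B$,
views $v$ and symbols $z$, and all $\alpha\in\Z_{\ge0}^\ell$ with
$|\alpha|=\sum_j\alpha_j<L$.
\[
  \begin{array}{l|l}
    \text{variable} & \text{value under }\sigma\\ \hline
    X_{u,a} & [\sigma(u)=a]\\[2pt]
    M_{B,i,a,\alpha} & [\sigma(u_i)=a]\cdot\prod_j\sigma(u_j)^{\alpha_j}\\[2pt]
    Y_{v,z,i,a} & [\sigma(u_i)=a]\cdot[\,\sum_j r_j\sigma(u_j)=z\,]
  \end{array}
\]
Let $\cX_{v,z}=\{Y_{v,z,i,a}: i\in[\ell],\,a\in[N]\}$. We write $\mathbf{e}_i$
for the $i$th unit vector and $\binom t\alpha$ for the multinomial
coefficient, and we take $0^0=1$. The system $\cE$ has the following
equations, for all $a,b\in[N]$, $i\in[\ell]$ and $0\le t<L$.
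\begin{align}
  \sum_{b'} X_{w,b'}&=1 && w\in W \label{eq:one}\\
  \sum_{a':\,\pi_e(a')=b}X_{u,a'}&=X_{w,b} && e=(u,w)\in E \label{eq:proj}\\
  M_{B,i,a,t\mathbf{e}_i}&=a^t\,X_{u_i,a} && \text{all walks }B \label{eq:axis}\\
  \sum_{z\in\cZ} z^t\,Y_{v,z,i,a}
     &=\sum_{|\alpha|=t}\binom t\alpha r^\alpha M_{B,i,a,\alpha}
     && v=(B,r)\in\cV \label{eq:moment}
\end{align}
There are $|E|(\log N)^{O(\ell)}$ walks and at most $L^\ell$ vectors $\alpha$.
Hence the system has size $N^{O(1)}$.

If $\sigma$ satisfies all edges then the values in the table solve $\cE$;
equation \eqref{eq:moment} is the multinomial theorem. The only active symbol
at $(B,r)$ is $\sum_jr_j\sigma(u_j)$. This proves part (i) of
Theorem~\ref{thm:base}.

\paragraph{Analysis for negative instances:}
Fix a real solution of $\cE$. Call an edge $(u,w)$ \emph{thin} if fewer than
$L$ of the values $X_{u,a}$ are nonzero. The first lemma is the argument of
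\cite{ABSS97}.

\begin{lemma}
  \label{lem:thin}
  At most a $1/\log N$ fraction of the edges are thin.
\end{lemma}
\begin{proof}
  By \eqref{eq:one} we can choose for each $w\in W$ a label $\sigma(w)$ with
  $X_{w,\sigma(w)}\ne0$. By \eqref{eq:proj}, every edge $e=(u,w)$ then has a
  label $a$ with $X_{u,a}\ne0$ and $\pi_e(a)=\sigma(w)$. Choose $\sigma(u)$
  uniformly among the labels $a$ with $X_{u,a}\neq0$. Each thin edge is
  satisfied with probability at least $1/L$. So the fraction of thin edges is
  at most $L(\log N)^{-4}\le1/\log N$.
\end{proof}

\begin{lemma}
  \label{lem:rank}
  Suppose that some edge of the walk $B$ is not thin. Then for all but a $1/N$
  fraction of $r\in\cR$, the view $(B,r)$ has at least $L$ active symbols.
\end{lemma}
\begin{proof}
  Let $e_i$ be such an edge, and choose $L$ labels $a$ with $X_{u_i,a}\ne0$.
  For indeterminates $\rho=(\rho_1,\ldots,\rho_\ell)$, define an $L\times L$
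  matrix whose rows are these labels and whose columns are $t=0,\ldots,L-1$:
  \[
    A(\rho)_{a,t}=\sum_{|\alpha|=t}\binom t\alpha\rho^\alpha M_{B,i,a,\alpha}.
  \]
  By \eqref{eq:axis} we have $A(\mathbf{e}_i)_{a,t}=a^tX_{u_i,a}$. This is a
  Vandermonde matrix with its rows scaled by nonzero numbers. Hence
  $\det A(\rho)$ is a nonzero polynomial, and its degree is at most
  $L(L-1)/2<\Delta$. By Lemma~\ref{lem:hit}, $A(r)$ has rank $L$ for all but a
  $1/N$ fraction of $r\in\cR$.

  On the other hand, for $v=(B,r)$ equation \eqref{eq:moment} gives
  $A(r)_{a,t}=\sum_z Y_{v,z,i,a}\,z^t$. Each active symbol contributes a matrix
  of rank at most one to this sum, and the other symbols contribute zero. So
  the number of active symbols is at least the rank of $A(r)$.
\end{proof}

By Lemmas~\ref{lem:walk} and \ref{lem:thin}, the fraction of walks that
consist only of thin edges is at most
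$(2/\log N)^{\ell-1}\le(\log N)^{-(\ell-1)/2}\le1/N$. Together with
Lemma~\ref{lem:rank} this proves part (ii) of Theorem~\ref{thm:base}.

\section{Amplifying the gap while keeping two solutions}
\label{sec:amplify}
Fix an integer $k\ge1$ and let $R=(k+1)3^k$.

\begin{theorem}
  \label{thm:systems}
  From a \lc instance of size $N$ one can construct in polynomial time a list
  of linear systems $\cE_\tau$, with integer coefficients and the same $D$
  unknowns, so that the following hold. The number of unknowns satisfies
  $N\le D<N^{c_1R}$, where the integer $c_1$ does not depend on $k$.
  \begin{enumerate}
  \item[(i)] If the instance is positive, there are $\xi^0,\xi^1\in\Z^D$ with
    entries in $[0,N^{LR}]$ such that each $\cE_\tau$ is solved by one of them.
  \item[(ii)] If the instance is negative, every $\xi\in\R^D$ solves at most a
    $(7/N)^{4^k}$ fraction of the systems.
  \end{enumerate}
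\end{theorem}

Start from the system $\cE$ of Theorem~\ref{thm:base}. For each view $v$ and
symbol $z$ add a new variable $I_{v,z}$ that occurs in no equation. Let $\cP$
be the space of real polynomials of degree at most $R$ in the old and new
variables. A linear functional $h:\cP\to\R$ is \emph{consistent} if
$h(g\lambda)=0$ for every equation $\lambda=0$ of $\cE$ and every monomial $g$
of degree less than $R$. If $h$ is consistent and such a monomial has
$h(g)\ne0$, then
\[
  x\;\longmapsto\;h(gx)/h(g)\qquad(x\in\cX)
\]
is a real solution of $\cE$. We call it the solution \emph{conditioned on $g$}.

\paragraph{Skeletons:}
Consider the complete $6$-ary tree of height $k$, with leaves at height $0$. A
\emph{skeleton} $S$ is a subtree that contains the root, and that contains
exactly three children of each of its nodes of positive height. It has $3^k$
leaves. Its \emph{fringe} $\partial S$ is the set of nodes outside $S$ whose
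parent is in $S$. The fringe has $3^{k-j}$ nodes at height $j$, for
$0\le j<k$. Let $s_k$ be the number of skeletons, which is a constant.

Suppose we place bits $y$ on the leaves of $S$ and bits $b$ on $\partial S$.
Applying $\kappa$ at the internal nodes of $S$, from the bottom up, produces a
bit $\val_S(y,b)$ at the root.

\begin{lemma}
  \label{lem:control}
  For every skeleton $S$, every $b$ and every $c\in\{0,1\}$, there is a $y$
  with $\val_S(y,b)=c$.
\end{lemma}
\begin{proof}
  Assign target values from the top down, starting with $c$ at the root. Three
  children of an internal node of $S$ have their values fixed by $b$. By
  Lemma~\ref{lem:kappa}, the other three can be given targets that produce the
  target of the node.
\end{proof}

\paragraph{Tests:}
Let $\cF$ be given by Lemma~\ref{lem:hash} with
\[
  J=\lceil 2^{3^k}4^k\ln N\rceil\qquad\text{and}\qquad\eta=3^{-k}N^{-4^k}.
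\]
Since $k$ is fixed, $\cF$ has polynomial size. A \emph{test} $\tau$ assigns to
each leaf $i$ of the tree a view $v_i\in\cV$ and a function $f_i\in\cF$. There
are polynomially many tests, and in a uniformly random test all these choices
are independent. A test defines a polynomial at every node:
\[
  \phi_i=\sum_{z\in\cZ}f_i(z)\,I_{v_i,z}\quad\text{at a leaf }i,\qquad
  \phi_\nu=\kappa(\phi_{\nu_1},\ldots,\phi_{\nu_6})
  \quad\text{at a node $\nu$ with children }\nu_1,\ldots,\nu_6 .
\]
At height $j$ the degree is at most $3^j$. For a skeleton $S$ and
$b\in\{0,1\}^{\partial S}$ let
\[
  \Phi_{S,b}=\prod_{\nu\in\partial S:\;b_\nu=1}\phi_\nu
             \prod_{\nu\in\partial S:\;b_\nu=0}(1-\phi_\nu).
\]
These polynomials have degree at most $\sum_{j<k}3^{k-j}3^j=k3^k$. They satisfy
$\sum_b\Phi_{S,b}=1$ identically, and they do not depend on the functions $f_i$
at the leaves of $S$.

A \emph{term} of $\tau$ is specified by a skeleton $S$, bits $b$ on its fringe,
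and, for each leaf $i$ of $S$, a symbol $z_i$ and a variable
$x_i\in\cX_{v_i,z_i}$. Its polynomial and its \emph{color} are, respectively,
\[
  \Phi_{S,b}\prod_i x_i\in\cP
  \qquad\text{and}\qquad
  \val_S\bigl((f_i(z_i))_i,\,b\bigr).
\]
For $c\in\{0,1\}$, we say that $h$ \emph{answers $c$} on $\tau$ if $h$ vanishes
on the polynomials of all terms of color $1-c$.

\paragraph{The systems:}
The unknown is a pair $\xi=(h_0,h_1)$ of linear functionals on $\cP$, each
given by its values on the monomials. Thus $D=2\dim\cP$. There are at most
$2N^{2c_0}$ variables, so $N\le D\le2(2N^{2c_0}+1)^R<N^{c_1R}$ for an absolute
constant $c_1$. The system $\cE_\tau$ requires that
\begin{itemize}
\item $h_0(1)+h_1(1)=1$,
\item $h_0$ and $h_1$ are consistent, and
\item $h_0$ answers $0$ on $\tau$, and $h_1$ answers $1$ on $\tau$.
\end{itemize}
These are linear equations in $\xi$ with integer coefficients. For fixed $k$
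they can be written down in polynomial time.

\paragraph{Analysis for positive instances:}
Take the solution from Theorem~\ref{thm:base}(i). Extend it to a point $x^*$ by
setting $I_{v,z}=1$ if $z$ is active at $v$, and $I_{v,z}=0$ otherwise. Let
$h^*$ be evaluation at $x^*$, which is a consistent functional. Fix a test. At
a leaf $i$, the number $\phi_i(x^*)$ is the value of $f_i$ at the active symbol
of $v_i$. By Lemma~\ref{lem:kappa}, every $\phi_\nu(x^*)$ is therefore a bit.
Let $c$ be the bit at the root.

Suppose the polynomial of a term is nonzero at $x^*$. Then each $z_i$ is the
active symbol of $v_i$, and $b_\nu=\phi_\nu(x^*)$ for all $\nu\in\partial S$.
So the term has color $c$. This shows that $h^*$ answers $c$. The zero
functional is consistent and gives both answers. Hence $\cE_\tau$ is solved by
$\xi^0=(h^*,0)$ if $c=0$, and by $\xi^1=(0,h^*)$ if $c=1$. This proves part (i)
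of Theorem~\ref{thm:systems}.

\paragraph{Analysis for negative instances:}
If $\xi=(h_0,h_1)$ solves any of the systems, then $h_c(1)\ne0$ for some $c$.
So part (ii) follows from the next lemma.

\begin{lemma}
  \label{lem:sound}
  Suppose the instance is negative. Let $h$ be consistent with $h(1)\ne0$, and
  let $c\in\{0,1\}$. Then $h$ answers $c$ on at most a $(7/N)^{4^k}$ fraction
  of the tests.
\end{lemma}

Fix $h$ and $c$ for the rest of the section. Given the views
$\mathbf{v}=(v_i)_i$, a \emph{witness} is a skeleton $S$ together with a symbol
$z_i$ and a variable $x_i\in\cX_{v_i,z_i}$ at each of its leaves, such that
$h(\prod_ix_i)\ne0$. We look for a witness with a randomized procedure that is
used only in the analysis and never looks at the functions $f_i$.

The procedure {\sc Explore}$(\nu,g)$ takes a node $\nu$ of height $j$ and a
monomial $g$ with $h(g)\ne0$ and $\deg g\le3^k-3^j$. It either fails, or it
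returns a monomial $g'$ of degree $3^j$ with $h(gg')\ne0$.
\begin{enumerate}
\item Suppose $\nu$ is a leaf $i$. Consider the solution conditioned on $g$. If
  $v_i$ has fewer than $L$ active symbols, fail. Otherwise pick an active
  symbol $z_i$ uniformly at random, and return the first variable
  $x_i\in\cX_{v_i,z_i}$ with $h(gx_i)\ne0$.
\item Otherwise, call {\sc Explore} on the children of $\nu$ in order. Each call
  receives the product of $g$ and the monomials returned by the earlier
  successful children. As soon as three children have succeeded, return the
  product of their monomials. If this never happens, fail.
\end{enumerate}
The recursive calls are legal. The monomial passed to a child has nonzero value
under $h$, and its degree is at most $3^k-3^j+2\cdot3^{j-1}=3^k-3^{j-1}$. When
{\sc Explore}$(\mathrm{root},1)$ succeeds, the calls that contribute to its
output form a witness.

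\begin{lemma}
  \label{lem:explore}
  Over uniformly random $\mathbf{v}$ and the choices of the procedure,
  {\sc Explore}$(\mathrm{root},1)$ fails with probability at most
  $\frac13(6/N)^{4^k}$.
\end{lemma}
\begin{proof}
  Let $p_j$ be the largest failure probability of a legal call at height $j$,
  where $g$ is fixed and the views below the node are uniformly random.
  Theorem~\ref{thm:base}(ii) gives $p_0\le2/N$.

  A call at height $j\ge1$ fails only if at least four children are called and
  fail. The views below a child are independent of everything that happened
  before that child was called. So, conditioned on that history, the child
  fails with probability at most $p_{j-1}$. A union bound over the sets of four
  children gives $p_j\le15p_{j-1}^4$. Hence $3p_j\le(3p_{j-1})^4$, and the
  claim follows by induction.
\end{proof}

Call $\mathbf{v}$ \emph{good} if, with these views fixed, the procedure
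succeeds with probability at least $1/2$. By Markov's inequality, all but a
$(6/N)^{4^k}$ fraction of the tuples $\mathbf{v}$ are good.

\begin{lemma}
  \label{lem:disjoint}
  If $\mathbf{v}$ is good, there are $J$ witnesses with a common skeleton $S$
  whose symbols are pairwise distinct at every leaf of $S$.
\end{lemma}
\begin{proof}
  For some skeleton $S$, the procedure produces a witness with skeleton $S$
  with probability at least $1/(2s_k)$. Each leaf is visited at most once, so a
  given symbol is picked at a given leaf with probability at most $1/L$.

  Suppose we have chosen fewer than $J$ witnesses with skeleton $S$. The
  probability that the procedure picks, at some leaf of $S$, a symbol that one
  of them uses at that leaf is at most $J3^k/L$. This is less than $1/(2s_k)$
  for large $N$, because $J=O(\log N)$ and $L\ge\log^2N$. So one more witness
  can be added.
\end{proof}

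\begin{proof}[Proof of Lemma~\ref{lem:sound}]
  Fix a good $\mathbf{v}$ and take $S$ and the witnesses from
  Lemma~\ref{lem:disjoint}. Let the $t$th witness have symbols $z_i^t$, and let
  $g_t$ be the product of its variables. Fix the functions $f_i$ at all leaves
  outside $S$. This determines the polynomials $\Phi_{S,b}$. Since
  \[
    \sum_b h(\Phi_{S,b}\,g_t)=h(g_t)\ne0,
  \]
  there is a $b^t$ with $h(\Phi_{S,b^t}\,g_t)\ne0$. By Lemma~\ref{lem:control}
  there is a $y^t$ with $\val_S(y^t,b^t)=1-c$.

  Now choose the functions $f_i$ at the leaves of $S$. Suppose that for some
  $t$ we have $f_i(z_i^t)=y^t_i$ at every leaf $i$ of $S$. Then
  $\Phi_{S,b^t}\,g_t$ is the polynomial of a term of color $1-c$, so $h$ does
  not answer $c$.

  The functions at different leaves are independent, and the $J$ symbols at
  each leaf are distinct. Hence the $J3^k$ bits $f_i(z_i^t)$ are within total
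  variation distance $3^k\eta$ of uniform. The probability that there is no
  such $t$ is therefore at most
  \[
    (1-2^{-3^k})^J+3^k\eta\le2N^{-4^k}.
  \]
  Adding the probability that $\mathbf{v}$ is not good, we get
  $(6^{4^k}+2)N^{-4^k}\le(7/N)^{4^k}$.
\end{proof}

\section{From equations to segments}
\label{sec:geometry}
We may assume that $C$ is a positive integer. Choose $k$ so large that
$4^k\ge2Cc_1(k+1)3^k$, and apply Theorem~\ref{thm:systems}. Put $K=N^{4^k}$ and
$s=(8/N)^{4^k}$. For $N\ge64$ we have
\begin{equation}
  \label{eq:s}
  s\le N^{-4^k/2}\le N^{-Cc_1R}\le(D+1)^{-C}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:regression}]
  By repeating equations we may assume that each system $\cE_\tau$ consists of
  exactly $G$ equations $\ip{\alpha_{\tau,j}}{\xi}=\beta_{\tau,j}$, $j\in[G]$.
  For each $\tau$ and each $y\in[GK]$ output the point
  \[
    (a,b)=\sum_{j=1}^G y^j\,(\alpha_{\tau,j},\beta_{\tau,j}).
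  \]
  If $\xi$ solves $\cE_\tau$, then $b=\ip a\xi$ for all points that come from
  $\tau$. This handles positive instances.

  For a negative instance, fix an affine function $a\mapsto\ip a\xi+\xi_0$. If
  $\xi$ does not solve $\cE_\tau$,  \[
    \ip a\xi+\xi_0-b
    =\xi_0+\sum_{j=1}^Gy^j\bigl(\ip{\alpha_{\tau,j}}{\xi}-\beta_{\tau,j}\bigr)
  \]
  is a nonzero polynomial in $y$, and it has at most $G$ roots. So the graph of
  the function contains at most a $(7/N)^{4^k}+1/K\le s$ fraction of the
  points. The theorem follows from \eqref{eq:s} and Theorem~\ref{thm:lc}.
\end{proof}

Let $(a_t,b_t)$, $t\in T$, be the points just constructed. Let the integer
$H\ge1$ bound the absolute values of their coordinates, and set
$\theta=1/(2\,(D+2)!\,H^{D+1})$. This number has polynomial bit length.

\begin{lemma}
  \label{lem:exact}
  Suppose $|\ip{a_t}{\xi}+\xi_0-b_t|\le\theta$ for all $t$ in some
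  $T'\subseteq T$. Then the points indexed by $T'$ lie on the graph of an
  affine function.
\end{lemma}
\begin{proof}
  Suppose not. Choose a basis among the vectors $(a_t,1)$, $t\in T'$. Some
  other equation is then inconsistent with the equations of the basis. By
  Cramer's rule there are at most $D+2$ integers $\omega_t$, each of absolute
  value at most $(D+1)!\,H^{D+1}$, with $\sum_t\omega_t(a_t,1)=0$ and
  $\sum_t\omega_tb_t\ne0$. This gives the contradiction
  \[
    1\le\Bigl|\sum_t\omega_t\bigl(\ip{a_t}{\xi}+\xi_0-b_t\bigr)\Bigr|
    \le(D+2)!\,H^{D+1}\theta=\tfrac12.\qedhere
  \]
\end{proof}

We now replace the points by short vertical segments. A vertical hyperplane
might contain many of these, so we take several slightly shifted copies of each
segment.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
  Let $d=D+1$. For $y\in[DK]$ define the shift
  \[
    w_y=\frac{\theta}{2D\,(DK)^D\,N^{LR}}\,(y,y^2,\ldots,y^D).
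  \]
  For every $t\in T$ and $y\in[DK]$, output the segment with endpoints
  $(a_t+w_y,\,b_t\pm\theta)$. This takes polynomial time. Since $d\ge N$, the
  number of segments is $d^{O_C(1)}$.

  For a positive instance, the bound on the entries of $\xi^c$ gives
  $|\ip{w_y}{\xi^c}|\le\theta/2$. So if $b_t=\ip{a_t}{\xi^c}$, the hyperplane
  $b=\ip a{\xi^c}$ crosses every segment that comes from $t$.

  For a negative instance, first consider a hyperplane $b=\ip a\xi+\xi_0$. It
  meets the segment $(t,y)$ exactly when
  \[
    \bigl|\ip{a_t}{\xi}+(\xi_0+\ip{w_y}{\xi})-b_t\bigr|\le\theta .
  \]
  For each fixed $y$, Lemma~\ref{lem:exact} and the proof of
  Theorem~\ref{thm:regression} show that this holds for at most an $s$ fraction
  of $t$.

  Every other hyperplane has the form $\ip a\xi+\xi_0=0$ with $\xi\ne0$. It
  meets the segment $(t,y)$ exactly when $\ip{a_t+w_y}{\xi}+\xi_0=0$. For each
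  fixed $t$ the left side is a nonconstant polynomial in $y$ of degree at most
  $D$. So this holds for at most a $1/K\le s$ fraction of $y$.

  In both cases, \eqref{eq:s} bounds the fraction of segments that are met by
  $d^{-C}$.
\end{proof}

The list may be much longer than $d^C$. To obtain the optimal bound in terms of
$m$, we sample from it.

\begin{proof}[Proof of Corollary~\ref{cor:main}]
  Take an integer $C>2/\eps$ and the segments constructed above. Sample $m=d^C$
  of them independently and uniformly, and let the pairs be their endpoints.
  For a positive instance two hyperplanes cross all the samples. After a small
  perturbation they also avoid all endpoints. We show that for a negative
  instance, with probability at least $7/8$, no hyperplane meets more than
  $d^2$ samples.

  Suppose a hyperplane meets a nonempty collection of segments. We claim that
  there is a nonempty set $A$ of at most $d$ of their endpoints such that
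  \emph{every} hyperplane through $A$ meets all of them. If the endpoints lie
  in a common hyperplane, take an affine basis of them. Otherwise, name the
  endpoints $p_i,p_i'$ so that the cone of affine functions $g$ with
  $g(p_i)\le0\le g(p_i')$ for all $i$ is nonzero. This cone is pointed, so it
  has an extreme ray. A function on that ray vanishes at $d$ affinely
  independent endpoints, and we take these as $A$.

  Fix a rule that assigns to each set of at most $d$ points a hyperplane
  through it. There are at most $(2m)^d$ ways to name a nonempty set of at most
  $d$ endpoints by their positions in the sample. Fix one, and condition on the
  samples involved. Each remaining sample meets the assigned hyperplane
  independently with probability at most $1/m$. So at least $u$ of them meet it
  with probability at most $\binom mu m^{-u}\le1/u!\le2^{1-u}$. Take
  $u=\lceil d\log(2m)\rceil+4$. By a union bound, with probability at least
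  $7/8$ every hyperplane meets fewer than $d+u$ samples. For large $d$ we have
  $d+u\le d^2$.

  In that event every solution has at least $m/d^2=m^{1-2/C}>m^{1-\eps}$
  hyperplanes. Running the supposed algorithm and checking its output would
  therefore distinguish positive from negative instances with bounded error.
  This gives NP $\subseteq$ BPP, which implies NP $=$ RP.
\end{proof}

\section{A bicriteria algorithm when one hyperplane suffices}
\label{sec:one}
In this section we prove Theorem~\ref{thm:one}. Scale the points to be
integral, and write $\hat p=(p,1)$. A hyperplane is described by a vector
$u\in\R^{d+1}$. As in \cite{Saket21}, we relax $uu^{\mathsf T}$ to a positive
definite matrix $X$ and round with a Gaussian vector \cite{GW95}. Write
$\|x\|_X^2=x^{\mathsf T}Xx$.

\begin{lemma}
  \label{lem:sdp}
  Let $Q_1,\ldots,Q_m$ be point sets and let $\gamma\in(0,1/2]$ be rational.
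  Suppose some hyperplane avoids the points and leaves at most
  $(1-\gamma)|Q_i|$ points of each $Q_i$ on either side. Then one can compute
  in polynomial time a matrix $X\succ0$ with the following property. If $g$ is
  a centered Gaussian vector with covariance $X$, then for each $i$ the
  hyperplane $\ip g{\hat p}=0$ divides $Q_i$ into two parts, the smaller of
  which has expected size at least $\gamma|Q_i|/40$.
\end{lemma}
\begin{proof}
  For $Q\in\{Q_1,\ldots,Q_m\}$ and $\omega\in\R^Q_{\ge0}$, consider the
  following inequality, which is linear in $X$:
  \begin{equation}
    \label{eq:cut}
    \Bigl\|\sum_{p\in Q}\omega_p\hat p\Bigr\|_X^2
    \le(1-\gamma/2)\,|Q|\sum_{p\in Q}\omega_p^2\|\hat p\|_X^2 .
  \end{equation}
  By the usual bounds for linear programs, the promised partition is induced by
  a vector $u$ of polynomial bit length with $|\ip u{\hat p}|\ge1$ for all $p$.
  The absolute value of $\sum_p\omega_p\ip u{\hat p}$ is at most that of its
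  positive part or of its negative part. Each part has at most $(1-\gamma)|Q|$
  summands, so the Cauchy--Schwarz inequality gives
  \[
    \Bigl(\sum_p\omega_p\ip u{\hat p}\Bigr)^2
    \le(1-\gamma)|Q|\sum_p\omega_p^2\ip u{\hat p}^2 .
  \]
  If $Z\succ0$ satisfies $\|\hat p\|_Z^2\le\gamma/2$ for all $p$, then
  $\|\sum_p\omega_p\hat p\|_Z^2\le(\gamma/2)|Q|\sum_p\omega_p^2\ip u{\hat p}^2$.
  So $X=uu^{\mathsf T}+Z$ satisfies all the inequalities \eqref{eq:cut}. The
  positive definite solutions thus include a ball of radius
  $2^{-\mathrm{poly}}$ within distance $2^{\mathrm{poly}}$ of the origin.

  Run the Ellipsoid method \cite{GLS88} on symmetric matrices. If the current
  matrix $X$ is not positive definite, separate it from the positive definite
  cone. Otherwise compute rational numbers $\omega_p$ with
  $1-\gamma/8\le\omega_p\|\hat p\|_X\le1$, and test \eqref{eq:cut} with these
  weights for every $Q_i$. If one of the inequalities is violated, use it as
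  the cut, and if none is, stop. By the volume bound we stop after polynomially
  many steps.

  For the final $X$ and any $Q=Q_i$, the vectors
  $\tilde p=\hat p/\|\hat p\|_X$ satisfy
  \[
    \frac1{|Q|}\Bigl\|\sum_{p\in Q}\tilde p\Bigr\|_X
    \le\sqrt{1-\gamma/2}+\gamma/8\le1-\gamma/8 .
  \]
  Hence the average of $\tilde p^{\mathsf T}X\tilde p'$ over $(p,p')\in Q^2$ is
  at most $1-\gamma/8$. The random hyperplane separates $p$ from $p'$ with
  probability
  $\frac1\pi\arccos(\tilde p^{\mathsf T}X\tilde p')
  \ge0.4\,(1-\tilde p^{\mathsf T}X\tilde p')$ \cite{GW95}. In expectation it
  therefore separates at least $\gamma|Q|^2/20$ ordered pairs. The number of
  separated ordered pairs is at most $2|Q|$ times the size of the smaller part,
  and the lemma follows.
\end{proof}

The algorithm repeats the following steps
$t=\lceil\frac{80}\eps\ln(8m)\rceil$ times.
\begin{enumerate}
\item For each $i$, if some cell of the current arrangement contains more than
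  $(1+\eps)\mu_i$ points of $P_i$, let $Q_i$ be the set of those points.
  Otherwise let $Q_i=\emptyset$.
\item Apply Lemma~\ref{lem:sdp} with $\gamma=\eps/2$ to the nonempty sets
  $Q_i$, and add the random hyperplane to the arrangement.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
  Since one hyperplane is feasible, $\mu_i\ge|P_i|/2$. So the cell in the first
  step is unique. The feasible hyperplane leaves at most
  $\mu_i<|Q_i|/(1+\eps)\le(1-\eps/2)|Q_i|$ points of a nonempty $Q_i$ on either
  side, and hence Lemma~\ref{lem:sdp} applies.

  The next value of $Q_i$ is either empty or the larger part of the current
  one. So each round multiplies $\E|Q_i|$ by at most $1-\eps/80$. A nonempty
  $Q_i$ has more than $|P_i|/2$ points. By Markov's inequality, $Q_i$ is
  nonempty at the end with probability at most $2(1-\eps/80)^t\le1/(4m)$. All
  the $Q_i$ are thus empty with probability at least $3/4$. Sampling the
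  Gaussian vectors with polynomially many bits of precision changes this
  probability by less than $1/12$.
\end{proof}

\section{Concluding Remarks}
Our reduction uses coordinates with polynomially many bits, and segments that
are exponentially short. Does the same gap hold for integer coordinates of
polynomial magnitude? The only randomized step is the sampling in the proof of
Corollary~\ref{cor:main}, and it would be good to obtain the bound $m^{1-\eps}$
assuming only P $\ne$ NP. Theorem~\ref{thm:regression} concerns graphs of
affine functions. We do not know whether the same gap holds for covering points
exactly by arbitrary hyperplanes, because the proof of Lemma~\ref{lem:sound}
needs $h(1)\ne0$. Finally, our hardness results say nothing about fixed
dimension, which is the setting of the algorithms in \cite{HJ18,CQZ19}.

\end{document}
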